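# Exact Worst-Case Regret Exponents for Global Optimization with Pointwise Acquisition Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy global optimization over a smooth family with $d$ parameters, whose squared loss grows quadratically under an exploration distribution. The first version of Liu and Wang's GO-UCB ranks each candidate by its predicted value and its parameter gradient at the current maximum likelihood estimate. We determine the best worst-case regret of all rules of this kind. Their scores may be random and time-varying, but are chosen without seeing the data, the domain or the model, and ties may be broken arbitrarily. For fixed $d$ and horizon $T$, up to logarithmic factors, the answer is $\sqrt T$ for $d\le2$ and $T^{2d/(3d+2)}$ for $d\ge3$. If the score is the predicted value plus a convex function of the gradient, the answer is $T^{(2d+2)/(3d+4)}$. For the Euclidean bonus of GO-UCB, optimally tuned, it is $T^{4/7}$ when $d=1$ and $T^{2/3}$ otherwise. The lower bounds hold on affine problems, where using the design matrix gives $\tilde O(\sqrt T)$.

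## 1. Introduction

Let $\{f_x(w)\}$ be a model indexed by points $x\in\mathcal X$ and parameters $w\in\mathcal W\subset\mathbb R^d$. A learner seeks
$$f^*=\max_{x\in\mathcal X}f_x(w^*)$$
for an unknown $w^*$. In round $t$ it queries $x_t$ and sees
$$y_t=f_{x_t}(w^*)+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2).$$
Its expected cumulative regret is $R_T=\mathbb E\sum_{t\le T}(f^*-f_{x_t}(w^*))$.

The GO-UCB algorithm of Liu and Wang (2022) samples $n$ points at random in Phase I. In Phase II it computes the maximum likelihood estimate (MLE) $\hat w_t$ and queries a maximizer of
$$f_x(\hat w_t)+\beta_t\|\nabla f_x(\hat w_t)\|,\tag{1}$$
where $\beta_t$ is fixed in advance. The past enters only through $\hat w_t$, and each candidate is scored on its own.

Their Theorem 12 bounds the regret by $\tilde O(\sqrt T)$, against $\tilde O(T^{2/3})$ for exploration-first. It assumes that the query distribution of *every* round identifies $w^*$, which is a condition on the algorithm's own behavior. The later version (Liu and Wang, 2023) needs identifiability only in Phase I, but it replaces (1) by a confidence ellipsoid built from all past gradients.

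We ask how far the original design can be improved under the weaker assumption. We allow any tuning of (1), then any convex bonus, and finally any score computed from $\hat w_t$, $f_x(\hat w_t)$ and $\nabla f_x(\hat w_t)$. As in (1), the score may not be tailored to the particular model. For fixed $d$, the optimal worst-case exponents of $T$ are as follows.

| Score | $d=1$ | $d=2$ | $d=3$ | all $d\ge2$ |
|---|---|---|---|---|
| value + multiple of the gradient norm | $4/7$ | $2/3$ | $2/3$ | $2/3$ |
| value + convex function of the gradient | $4/7$ | $3/5$ | $8/13$ | $\frac{2d+2}{3d+4}$ |
| any pointwise score | $1/2$ | $1/2$ | $6/11$ | $\frac{2d}{3d+2}$ |

Our contributions are: (1) We prove the lower bound for every entry. In particular, no pointwise score has worst-case regret $\tilde O(\sqrt T)$ when $d\ge3$, and the best exponent tends to that of exploration-first as $d$ grows. (2) We give explicit scores that attain every entry up to logarithmic factors. (3) We show that convex bonuses, which include linearized optimism over any preassigned confidence shape, are polynomially suboptimal among pointwise scores in every dimension.

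## 2. Preliminaries

### 2.1 Notations

Norms are Euclidean, and gradients are taken in $w$. The closed unit ball and the unit sphere of $\mathbb R^d$ are $\mathbb B$ and $\mathbb S$, and $e_1,\dots,e_d$ is the standard basis. Put $\Delta_x=f^*-f_x(w^*)$. We write $|A|$ for Lebesgue measure, except that $|\mathcal W|$ is a cardinality.

Fix $d\ge1$, $\sigma>0$, $F\ge2$, $G\ge1$, $C\ge0$ and $0<\mu\le2/d$. The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on these constants, and $T$ is large in terms of them. All functions and selections are assumed measurable.

### 2.2 Assumptions

**Assumption 1 (Parameter class)** *The set $\mathcal W\subset\mathbb B$ is compact, possibly finite, and contains $w^*$. An oracle returns the MLE $\hat w_t\in\arg\min_{w\in\mathcal W}\sum_{s<t}(y_s-f_{x_s}(w))^2$.*

**Assumption 2 (Objective function)** *On $\mathbb B$, each $f_x$ satisfies $|f_x|\le F$ and $\|\nabla f_x\|\le G$, and $\nabla f_x$ is $C$-Lipschitz. For each $w$, the set $\{(f_x(w),\nabla f_x(w)):x\in\mathcal X\}$ is compact.*

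**Assumption 3 (Loss function)** *The exploration distribution $\mathcal U$ satisfies*
$$\mathbb E_{x\sim\mathcal U}(f_x(w)-f_x(w^*))^2\ge\tfrac\mu2\|w-w^*\|^2\quad\text{for all }w\in\mathcal W.$$

**Remark 4** On a bounded class, the growth condition of Liu and Wang (2023) implies Assumption 3 with a possibly smaller $\mu$. The 2022 version also asks for strong convexity in each round of Phase II. For a query determined by the past, the conditional loss has Hessian $2\nabla f_{x_t}\nabla f_{x_t}^\top$ at $w^*$, which has rank at most one. We therefore assume nothing about Phase II.

**Definition 5 (Pointwise rule)** *A pointwise rule consists of a length $n\in\{1,\dots,T\}$ and random real-valued scores $S_t(w,c,v)$, $n<t\le T$, that are upper semicontinuous in $(c,v)\in\mathbb R\times\mathbb R^d$. It samples $x_1,\dots,x_n$ from $\mathcal U$ and then queries*
$$x_t\in\arg\max_{x\in\mathcal X}S_t\big(\hat w_t,f_x(\hat w_t),\nabla f_x(\hat w_t)\big).\tag{2}$$
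*The length and the joint law of the scores may depend only on $T$, $|\mathcal W|$ and the fixed constants. The functions $S_t$ are drawn independently of the noise and the Phase I points.*

*The rule is a* convex rule *if $S_t=c+b_t(w,v)$ with $b_t$ convex in $v$. It is a* norm rule *if $S_t=c+\beta_t\|v\|$ with $\beta_t\ge0$. Its* worst-case regret *$\mathcal R$ is the supremum of $R_T$ over problems satisfying Assumptions 1–3 and over ways of breaking ties.*

**Remark 6** Algorithm 1 of Liu and Wang (2022) is a norm rule, since its remaining bonus term does not depend on $x$. Linearized optimism over $\hat w_t+Z_t$, for a preassigned bounded random set $Z_t$, is a convex rule with $b_t(v)=\sup_{z\in Z_t}\langle z,v\rangle$. A singleton $Z_t$ gives linearized parameter noise.

## 3. Main Results

We first construct hard problems and derive the lower bounds. We then present the matching scores and bound their regret. The proofs are in Appendices C and D.

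### 3.1 Hard Problems and Lower Bounds

All hard problems are affine and have $|\mathcal W|=2$. A point is a pair $x=(c,v)\in[-1,0]\times\mathbb B$, and
$$f_x(w)=c+\langle v,w\rangle.$$
The domain is compact and contains the *probes* $(-1,e_1),\dots,(-1,e_d)$, on which $\mathcal U$ is uniform. The loss is then exactly $\|w-w^*\|^2/d$, so Assumptions 1–3 hold. No regularity in $x$ is required, so $\mathcal U$ can also be made uniform on the whole domain by letting copies of the probes fill all but a null set.

Fix a rule and abbreviate $S_t(c,v)=S_t(0,c,v)$. Say that a score $S$ *pays* $D\in(0,1]$ if
$$\max_{v\in\mathbb B}S(-D,v)>S(0,0).$$
Such a score is willing to give up $D$ in predicted value for some gradient.

**Lemma 7 (Budget)** *We have $\mathcal R\ge n$. For each $D\in(0,1]$, the expected number of Phase II rounds whose score pays $D$ is $\lesssim\mathcal R/D$.*

Next take $M\ge\max\{n,\sigma^2\}$ and $h\in(0,1]$, and set
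$$K=2d^{3/2},\qquad r=\frac{\sigma}{4\sqrt M},\qquad g=\frac{rh}{2K},\qquad \tau=\frac{h}{4K\sqrt T}.\tag{3}$$
Call $(a,\omega)\in\mathbb B\times\mathbb S$ *admissible* if $h/K\le\langle a,\omega\rangle\le h$. Such a pair defines a problem with $\mathcal W=\{0,r\omega\}$ and $w^*=r\omega$. Its domain consists of the probes, the *needle* $(-g,a)$, and the *screen*
$$\{(c,v):c\in\{0,-g\},\ v\in\mathbb B,\ |\langle v,\omega\rangle|\le\tau\}.$$
The needle is optimal, but it looks slightly suboptimal under the estimate $0$. The screen carries almost no information about $w^*$. We say that a point *wins* if its score at the estimate $0$ strictly exceeds the score of every screen point.

**Lemma 8 (Trap)** *Draw an admissible pair independently of the scores. Suppose that, in expectation, some probe wins in at most $M$ rounds of Phase II, and the needle wins in at most $M/h^2$ rounds. Then*
$$T\lesssim \mathcal R\sqrt M/h+M/h^2.$$

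**Lemma 9 (Hiding the needle)**

*(a) For $d\ge3$, there is a law on admissible pairs, depending only on $d$ and $h$, such that under every fixed score the needle wins with probability $\lesssim h^{(d-2)/2}\log(2/h)$.*

*(b) Let $\omega$ be uniform on $\mathbb S$ and let $a=h\omega$. Under every fixed score $c+b(v)$ with $b$ convex, the needle wins with probability $\lesssim h^{d-1}$. It cannot win unless the score pays $g/h$.*

**Theorem 10 (Lower bounds)** *The following hold, even if the worst case is restricted to affine problems with $|\mathcal W|=2$.*

1. *Every pointwise rule has $\mathcal R\gtrsim\sqrt T$. If $d\ge3$, it has $\mathcal R\gtrsim(T/\log T)^{2d/(3d+2)}$.*
2. *Every convex rule has $\mathcal R\gtrsim T^{(2d+2)/(3d+4)}$.*
3. *If $d\ge2$, every norm rule has $\mathcal R\gtrsim n+T/\sqrt n\gtrsim T^{2/3}$.*

**Remark 11 (Consequences for GO-UCB)** With the recommended $n=\Theta(\sqrt T)$ and $d\ge2$, rule (1) has worst-case regret $\Omega(T^{3/4})$. So the Phase II part of the assumption in Theorem 12 of Liu and Wang (2022) cannot be dropped. For $d\ge3$, no other pointwise score allows it to be dropped either.

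Their Appendix E suggests that a bonus weighted by past curvature might converge faster. Our hard problems are linear bandits with parameter $(1,w)$, on which the design-matrix bonus gives $\tilde O(\sqrt T)$ (Abbasi-Yadkori et al., 2011). Under Assumption 3, the gain from that weighting is therefore polynomial in $T$.

### 3.2 Our Algorithm

We keep the two phases and the MLE oracle of GO-UCB, and change only the score and the length of Phase I. There are two variants:
$$S^{\rm cvx}(c,v)=c+\rho\,|\langle u,v\rangle|,\qquad\text{with }\theta=d;\tag{4}$$
$$S^{\rm opt}(c,v)=3\Big\lfloor\frac c\rho+\xi\Big\rfloor+\frac{\langle u,v\rangle}{\max\{\|v\|,\lambda\}},\qquad\text{with }\theta=\max\Big\{0,\frac{d-2}2\Big\}.\tag{5}$$
Score (4) is optimism along a random segment, and it is a norm score when $d=1$. Score (5) sorts the predicted values into bins of random width. Within the top bin, it selects by the direction of the gradient.

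**Algorithm 1**

**Input:** Horizon $T$, MLE oracle, distribution $\mathcal U$, and one of the scores (4), (5) with its $\theta$.

**Phase I:** Set $n=\lceil T^{(2+2\theta)/(4+3\theta)}\rceil$ and $\nu=n/T$. Query $n$ independent points from $\mathcal U$.

**Phase II:** For $t=n+1,\dots,T$:

1. Obtain $\hat w_t$ from the oracle.
2. Draw four fresh independent variables:
   - $u$ uniform on $\mathbb S$;
   - $\xi$ uniform on $[0,1]$;
   - $\lambda$ uniform on $\{G2^{-j}:0\le j\le\lceil\log_2(GT)\rceil\}$;
   - $\rho$ with $\Pr(\rho\ge y)=\nu/y$ for $y\ge\nu$.
3. Choose $x_t$ by (2) with the resulting score, and observe $y_t$.

The next lemma is the counterpart of Lemma 9. If an informative point looks nearly optimal, then with controlled probability a comparably informative point is selected.

**Lemma 12 (Exposure)** *Let $Z\subset\mathbb R\times G\mathbb B$ be compact, with largest first coordinate $c^*$. Draw either score as in Algorithm 1.*

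*(a) Every maximizer $(c,v)$ over $Z$ has $c\ge c^*-G\rho$.*

*(b) Let $D\ge\nu$, $h\ge1/T$ and $\omega\in\mathbb S$. Suppose that some $(c_0,a)\in Z$ has $c_0\ge c^*-D$ and $|\langle a,\omega\rangle|\ge h$. Then, with probability $\gtrsim h^\theta\nu/(D\log T)$, every maximizer has $|\langle v,\omega\rangle|\ge h/4$.*

### 3.3 Regret Analysis

**Theorem 13 (Upper bounds)** *Under Assumptions 1–3, with any tie-breaking, Algorithm 1 satisfies*
$$R_T\lesssim T^{(2+2\theta)/(4+3\theta)}\log^3T.$$
*The exponent is $(2d+2)/(3d+4)$ for score (4), and $\max\{1/2,\,2d/(3d+2)\}$ for score (5). Also, the norm rule with $\beta_t=0$ and $n=\lceil T^{2/3}\rceil$ has $R_T\lesssim T^{2/3}\sqrt{\log T}$.*

Theorems 10 and 13 together prove every entry of the table.

**Remark 14 (Source of the exponent)** Suppose a gradient direction lies at height $h$ above an uninformative hyperplane. Score (5) prefers it when a random spherical cap contains that direction and misses the hyperplane. Suitable centers fill a tube of radius about $\sqrt h$ with $d-2$ transverse dimensions, which gives probability of order $h^{(d-2)/2}$. Lemma 9(a) shows that no score improves on this by more than a logarithm.

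## 4. Discussion

The results concern the worst case for fixed $d$. The hard problem depends on $T$ and on the rule, and the hidden constants may grow rapidly with $d$. The lower bounds do not cover algorithms that use the design matrix or adapt their exploration to the domain or the parameter class. We treat the MLE and the maximization in (2) as oracles and make no computational claim. Related work is in Appendix A.

## Appendix A. Related Work

The closest works are the two versions of GO-UCB. The 2023 version obtains $\tilde O(d^2\sqrt T/\mu)$ regret under assumptions like ours together with local self-concordance, using a matrix of past gradients. For linear models, square-root regret is also possible with a regression oracle and a spanner computed from the action set (Zhu et al., 2022). Neither method is pointwise. Theorem 10 quantifies the cost of giving up both kinds of information.

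Failures of particular estimate-based rules are known. Banihashem et al. (2023) analyze how greedy play gets stuck after a warm start, and Slivkins et al. (2025) characterize its success in structured bandits. Part 3 of Theorem 10 is essentially this known phenomenon. Cesa-Bianchi et al. (2017) show that Boltzmann exploration with monotone learning rates is suboptimal. Parameter noise is a practical exploration method (Plappert et al., 2018). We know of no earlier lower bound for all convex bonuses or all pointwise scores, nor of matching algorithms.

Several tools are borrowed. The tail of $\rho$ imitates inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The induction comparing predicted and true gaps follows the idea of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Lemma 15 is a standard martingale MLE bound, as in Agarwal et al. (2020).

Lemma 16 rests on the classical $L^2$ smoothing of the Radon transform (Natterer, 1986), and the tube in Remark 14 is a Knapp-type example. Related cancellation arguments for incidences appear in Hatami et al. (2020) and Cohen et al. (2023). The dyadic splitting in the proof of Lemma 9(a) is the Rademacher–Menshov device.

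## Appendix B. Auxiliary Lemmas

**Lemma 15 (Least squares)** *Let $\mathcal D_s$ be the conditional law of $x_s$ given the earlier rounds. Under Assumptions 1 and 2, with probability at least $1-2/T$, for all $t\le T$,*
$$\sum_{s<t}\int\big(f_x(\hat w_t)-f_x(w^*)\big)^2\,\mathcal D_s(dx)\lesssim\log T.$$

**Proof** Fix $w$. Put $z_x=f_x(w)-f_x(w^*)$ and $\ell_s(w)=z_{x_s}^2-2\epsilon_sz_{x_s}$. Since $|z_x|\le2F$, there is a constant $c_0>0$ with
$$\mathbb E\big[e^{-\ell_s(w)/(4\sigma^2)}\mid\text{past},x_s\big]=e^{-z_{x_s}^2/(8\sigma^2)}\le1-c_0z_{x_s}^2.$$
Hence $\exp\sum_{s<t}\big(c_0\int z_x^2\,\mathcal D_s(dx)-\ell_s(w)/(4\sigma^2)\big)$ is a supermartingale.

Take a $1/T$-net of $\mathcal W$ with at most $(3T)^d$ points. By Ville's inequality and a union bound, with probability at least $1-1/T$, every net point and every $t$ satisfy
$$c_0\sum_{s<t}\int z_x^2\,\mathcal D_s(dx)\le\frac1{4\sigma^2}\sum_{s<t}\ell_s(w)+\log\big(T(3T)^d\big).$$
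With probability at least $1-1/T$, we also have $\max_s|\epsilon_s|\lesssim\sqrt{\log T}$. Replacing the nearest net point by $\hat w_t$ changes each $z_x$ by at most $G/T$, so it changes both sides by $\lesssim\sqrt{\log T}$. Finally, $\sum_{s<t}\ell_s(\hat w_t)\le0$ by the definition of the MLE. ∎

**Lemma 16 (Near incidences)** *Let $k\ge1$, and let $A,E\subset\mathbb R^k\times\mathbb R$ be bounded Borel sets. Define*
$$\Psi(y)=\int\mathbf 1_A\big(p,\,l+\langle p,q\rangle+y\big)\,\mathbf 1_E(q,l)\,dp\,dq\,dl.$$
*If $\Psi$ vanishes in a neighborhood of $0$, then $\Psi(y)\le2(2\pi|y|)^{k/2}\sqrt{|A||E|}$ for all $y$.*

**Proof** The function $\Psi$ has compact support. It is continuous because translation is continuous in $L^1$. Put
$$\alpha_\zeta(p)=\int\mathbf 1_A(p,s)e^{-i\zeta s}ds,\qquad\beta_\zeta(q)=\int\mathbf 1_E(q,l)e^{i\zeta l}dl.$$
Substituting $s=l+\langle p,q\rangle+y$ gives
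$$\hat\Psi(\zeta):=\int\Psi(y)e^{-i\zeta y}dy=\iint\alpha_\zeta(p)\beta_\zeta(q)e^{i\zeta\langle p,q\rangle}dp\,dq.$$
By Cauchy–Schwarz in $q$ and Plancherel's theorem in $\mathbb R^k$,
$$|\hat\Psi(\zeta)|\le(2\pi/|\zeta|)^{k/2}\|\alpha_\zeta\|_2\|\beta_\zeta\|_2.$$
Cauchy–Schwarz in $\zeta$ and Plancherel's theorem in $\mathbb R$ then give
$$\int|\zeta|^{k/2}|\hat\Psi(\zeta)|\,d\zeta\le(2\pi)^{k/2+1}\sqrt{|A||E|}.\tag{6}$$

Let $j_0=\lceil k/2\rceil-1$. As $\hat\Psi$ is bounded, (6) allows us to invert the transform and differentiate $j_0$ times. Since $\Psi$ vanishes near $0$, we get $\int\zeta^j\hat\Psi(\zeta)\,d\zeta=0$ for $0\le j\le j_0$. Therefore
$$\Psi(y)=\frac1{2\pi}\int\hat\Psi(\zeta)\Big(e^{i\zeta y}-\sum_{j=0}^{j_0}\frac{(i\zeta y)^j}{j!}\Big)d\zeta.$$
The bracket has modulus at most $2\min\{|\zeta y|^{j_0},|\zeta y|^{j_0+1}\}\le2|\zeta y|^{k/2}$. Now apply (6). ∎

## Appendix C. Proofs of the Lower Bounds

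We use one coupling throughout. Consider an affine problem with $\mathcal W=\{0,w_1\}$. Write $x_t=(c_t,v_t)$, and put
$$m_t=\langle v_t,w_1\rangle,\qquad J_t=\sigma^{-2}\sum_{s\le t}m_s^2.$$
Let $B$ be a standard Brownian motion, independent of the scores, the Phase I points and the choice of problem. When $m_t\ne0$, generate the noise as $\epsilon_t=\sigma^2(B(J_t)-B(J_{t-1}))/m_t$. Otherwise use fresh Gaussian noise. Since $m_t$ is determined before $\epsilon_t$, the strong Markov property shows that the noise has the correct law.

After $t$ rounds, the log-likelihood ratio of $w_1$ to $0$ is
$$B(J_t)+J_t/2\ \text{ if }w^*=w_1,\qquad B(J_t)-J_t/2\ \text{ if }w^*=0.\tag{7}$$
Whenever it is negative, $\hat w_{t+1}=0$.

**Proof of Lemma 7** Take $\mathcal W=\{0,e_1\}$ and $w^*=0$. Let the domain consist of the probes, the point $(0,0)$, and $\{-D\}\times\mathbb B$. Each Phase I query costs $1$, so $\mathcal R\ge n$.

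Consider the event that $x_1=(-1,e_1)$ and that $B(s)<s/2$ for all $s\ge\sigma^{-2}$. It has probability $\gtrsim1$ and is independent of the scores. On this event, (7) gives $\hat w_t=0$ for all $t\ge2$. A round whose score pays $D$ then selects a point other than $(0,0)$, at a cost of at least $D$. Taking expectations proves the claim. ∎

**Proof of Lemma 8** Break ties by a fixed order that puts the screen first. Let $x_t^0$ be the point that round $t>n$ would select if $\hat w_t=0$. It depends only on $S_t$ and $(a,\omega)$. It is a probe or the needle only if that point wins.

Let $I$ be the sum of the increments of $J$ associated with $x_{n+1}^0,\dots,x_T^0$. By (3), a probe contributes at most $1/(16M)$, the needle at most $h^2/(16M)$, and a screen point at most $\tau^2/(16M)\le1/(16T)$. Thus $\mathbb EI\le3/16$, and $\Pr(I\le1)\ge1/2$. By independence, the event
$$\mathcal E=\{I\le1\}\cap\{B(s)<-2\text{ for all }s\in[1,3]\}$$
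has probability $\gtrsim1$.

We claim that $J_T\le3$ on $\mathcal E$. Every increment of $J$ is at most $1/16$, and $J_n\le1/16$ because $n\le M$. If $J$ never reaches $1$, the claim holds. Otherwise it first does so at some $t_1>n$, with $J_{t_1}\le2$. Whenever $J_{t-1}\in[1,3]$, the ratio (7) is negative, so $x_t=x_t^0$. By induction, $J_t\le J_{t_1}+I\le3$ for all $t\ge t_1$.

A query of the needle has $m_t\ge rh/K=2g$. So on $\mathcal E$ the needle is queried at most $\sigma^2/g^2$ times. Its true value is at least $g$. Screen points have true value at most $r\tau\le g/2$, and probes have negative true value. Averaging over the pair,
$$\mathcal R\ge\Pr(\mathcal E)\Big(T-\frac{\sigma^2}{g^2}\Big)\frac g2.$$
Hence $T\lesssim\mathcal R/g+1/g^2$. Substitute $g=\sigma h/(8K\sqrt M)$. ∎

**Proof of Lemma 9(a)** Let $k=d-2$. Draw $p,q\in[0,1]^k$, $l\in[0,1]$ and $y\in[h,2h]$ independently and uniformly. Set
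$$s=l+\langle p,q\rangle+y,\qquad a=\frac{(1,p,s)}{2d},\qquad\omega=\frac{(-l,-q,1)}{\|(-l,-q,1)\|}.$$
Then $(p,s)$ lies in $P=[0,1]^k\times[0,d+1]$, and $(q,l)$ lies in $Q=[0,1]^{k+1}$. Their joint density is at most $1/h$. Every point of $P$ gives $\|a\|\le1$. Also,
$$\langle a,\omega\rangle=\frac{y}{2d\,\|(-l,-q,1)\|},\qquad1\le\|(-l,-q,1)\|\le\sqrt d,$$
so the pair is admissible.

Fix a score $S$. Define functions on $P$ and $Q$ by
$$\phi(p,s)=S(-g,a),\qquad\psi(q,l)=\max\{S(-g,v):v\in\mathbb B,\ |\langle v,\omega\rangle|\le\tau\}.$$
Both are upper semicontinuous. The needle wins only if $\phi>\psi$. On the other hand, for any points of $P$ and $Q$,
$$|s-l-\langle p,q\rangle|\le\tau\quad\Longrightarrow\quad\phi(p,s)\le\psi(q,l),\tag{8}$$
because the corresponding $(-g,a)$ then belongs to the screen.

We split $\{\phi>\psi\}$ into product sets. Order $P$ by $\phi$, breaking ties by $s$. Let $U(p,s)$ be the fraction of $P$ that comes no later than $(p,s)$. This order has no atoms, so $U$ is uniform on $[0,1]$ under normalized Lebesgue measure. Let $V(q,l)=|\{\phi\le\psi(q,l)\}|/|P|$. Then
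$$U>V\ \Longrightarrow\ \phi>\psi\ \Longrightarrow\ U\ge V.$$
Since the joint law has a density, the events $U=V$ and $U=1$ are null.

For a half-open dyadic interval $L\subset[0,1)$, with left half $L^-$ and right half $L^+$, put
$$A_L=\{U\in L^+\},\qquad E_L=\{V\in L^-\}.$$
Up to a null event, $\{\phi>\psi\}$ is the union of the sets $A_L\times E_L$. Each of them lies inside $\{\phi>\psi\}$, so by (8) its function $\Psi$ vanishes on $[-\tau,\tau]$. Lemma 16 gives
$$\Pr(A_L\times E_L)=\frac1h\int_h^{2h}\Psi(y)\,dy\lesssim h^{k/2}\sqrt{|A_L||E_L|}.$$

Among the intervals of length $2^{-j}$, the sets $A_L$ are disjoint, and so are the sets $E_L$. By Cauchy–Schwarz, this level contributes $\lesssim h^{k/2}$. By the density bound, it also contributes at most $\sum_L|A_L||E_L|/h\lesssim2^{-j}/h$. Hence
$$\Pr(\phi>\psi)\lesssim\sum_{j\ge0}\min\{h^{k/2},2^{-j}/h\}\lesssim h^{k/2}\log(2/h).\qquad∎$$

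**Proof of Lemma 9(b)** If the needle wins for $\omega$, then
$$b(h\omega)>b(v)+g\quad\text{for all }v\in\mathbb B\text{ with }v\perp\omega.\tag{9}$$
Taking $v=0$ and using convexity gives $b(\omega)-b(0)>g/h$. So the score pays $g/h$.

The probability bound is trivial for $d=1$. For $d\ge2$, suppose that $\omega$ and $\omega'$ both satisfy (9), and that their angle $\gamma$ lies in $[2h,\pi/2]$. Then
$$h\omega'=(\cos\gamma)\,h\omega+(1-\cos\gamma)\,v,\qquad v\perp\omega,\quad\|v\|=\frac{h}{\tan(\gamma/2)}\le1.$$
Convexity and (9) give $b(h\omega')<b(h\omega)$. Exchanging the two directions gives the opposite inequality, a contradiction.

Two directions in the same orthant have angle at most $\pi/2$. So in each of the $2^d$ orthants, the winning directions lie in one cap of angular radius $2h$. Their total probability is $\lesssim h^{d-1}$. ∎

**Proof of Theorem 10** By Lemma 7, $\mathcal R\ge n\ge1$. Take $M=C_1\mathcal R$, with a constant $C_1$ so large that $M\ge\max\{n,\sigma^2,2\}$ and, for each $D$, at most $M/D$ rounds pay $D$ in expectation.

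A probe wins only if the score pays $1$, so the first hypothesis of Lemma 8 holds. The needle wins only if the score pays $g$, an event that does not involve $(a,\omega)$. Condition on the scores and apply Lemma 9. The expected number of needle wins is then
$$\lesssim\pi(h)\,M/g\lesssim\pi(h)\,M^{3/2}/h,$$
with $\pi(h)$ as in the table below. The first row uses any fixed admissible pair. The third row gains a factor $h$ because the score must pay $g/h$.

The second hypothesis of Lemma 8 therefore holds once $h\pi(h)\le c_1/\sqrt M$, for a small constant $c_1$. The listed choices of $h$ ensure this when the constant $c_2$ is small enough. In each row $h\gtrsim M^{-1/2}$, so Lemma 8 gives $T\lesssim M^{3/2}/h$.

| Rule | $\pi(h)$ | $h$ | Conclusion |
|---|---|---|---|
| pointwise | $1$ | $c_2M^{-1/2}$ | $T\lesssim M^2$ |
| pointwise, $d\ge3$ | $h^{(d-2)/2}\log(2/h)$ | $c_2(\sqrt M\log M)^{-2/d}$ | $T\lesssim M^{(3d+2)/(2d)}\log M$ |
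| convex | $h^d$ | $c_2M^{-1/(2d+2)}$ | $T\lesssim M^{(3d+4)/(2d+2)}$ |

Since $M=C_1\mathcal R\lesssim T$, parts 1 and 2 follow.

For part 3, take instead $M=\max\{n,\sigma^2\}$, $h=1$ and $a=\omega=e_1$. The screen point $(0,e_2)$ maximizes every norm score, so neither a probe nor the needle ever wins. Lemma 8 gives $T\lesssim\mathcal R\sqrt n+n$. Combining this with $\mathcal R\ge n$ completes the proof. ∎

## Appendix D. Proofs of the Upper Bounds

**Proof of Lemma 12** For (a), the bonus in (4) lies in $[0,G\rho]$. In (5), the second term lies in $[-1,1]$, so every maximizer is in the same bin as $c^*$. It therefore has $c\ge c^*-\rho\ge c^*-G\rho$.

For (b), we may assume that $\langle a,\omega\rangle\ge h$. Note that $h\le G$.

*Score (4).* With probability $\gtrsim h^{d-1}\cdot h\nu/D$, both $\|u-\omega\|\le h/(8G)$ and $\rho\ge4D/h$ hold. A maximizer then satisfies
$$|\langle u,v\rangle|\ge|\langle u,a\rangle|-D/\rho\ge h-h/8-h/4.$$
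Hence $|\langle v,\omega\rangle|\ge h/2$.

*Score (5).* We have $\rho\ge2D$ with probability $\nu/(2D)$. Given such a $\rho$, the values $c_0$ and $c^*$ share a bin with probability at least $1/2$. Since $1/T\le\|a\|\le G$, we independently have $\|a\|/2<\lambda\le\|a\|$ with probability $\gtrsim1/\log T$. Assume these events, none of which involves $u$.

Put $\bar a=a/\|a\|$ and $\kappa=\langle\bar a,\omega\rangle\ge h/G$. For a maximizer $(c,v)$, put $z=v/\max\{\|v\|,\lambda\}$. Then $\langle u,z-\bar a\rangle\ge0$. Since $\|z\|\le1$, we also have $\langle\bar a,z-\bar a\rangle\le-\|z-\bar a\|^2/2$.

Call $u$ *good* if it is a positive multiple of $\bar a+t\omega+y$ for some $t\in[1,2]$ and some $y$ with $\|y\|\le\sqrt\kappa$. For good $u$,
$$0\le-\tfrac12\|z-\bar a\|^2+t\langle\omega,z-\bar a\rangle+\|y\|\,\|z-\bar a\|\le t\langle\omega,z-\bar a\rangle+\tfrac\kappa2.$$
Thus $\langle z,\omega\rangle\ge\kappa/2$, and
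$$\langle v,\omega\rangle\ge\lambda\kappa/2\ge\|a\|\kappa/4\ge h/4.$$

It remains to bound the probability that $u$ is good. Since $\|\bar a+t\omega\|\le3$, every unit vector within distance $\sqrt\kappa/3$ of the arc
$$\Big\{\frac{\bar a+t\omega}{\|\bar a+t\omega\|}:1\le t\le2\Big\}$$
is good. If $\kappa>1/2$, which is always the case for $d=1$, one such cap has probability $\gtrsim1$. If $\kappa\le1/2$, the arc is part of a great circle and has length $\gtrsim1$. Its neighborhood then contains $\gtrsim\kappa^{-1/2}$ disjoint caps, each of probability $\gtrsim\kappa^{(d-1)/2}$. In both cases $u$ is good with probability $\gtrsim\kappa^\theta\gtrsim h^\theta$. ∎

**Proof of Theorem 13** Work on the event of Lemma 15, whose complement contributes at most $4F$ to $R_T$. The Phase I terms in that lemma, with Assumption 3, give
$$\|\hat w_t-w^*\|\le r_0:=C_2\sqrt{(\log T)/n}\qquad\text{for all }t>n,$$
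where $C_2$ is a constant. The rule with $\beta_t=0$ therefore loses at most $2Gr_0$ per round of Phase II. This proves the last statement of the theorem.

For Algorithm 1, note that $r_0\le1$ and $2/T\le\nu\le1$ for large $T$. Let $A\ge\max\{G,32C\}$ be a constant to be fixed below, and define
$$\eta_j=\nu+Ar_0^2+A\Big(\frac{r_0^\theta\log^2T}{\nu j}\Big)^{1/(1+\theta)}.$$
We prove by induction on $j$ that
$$|f_x(\hat w_{n+j})-f_x(w^*)|\le\Delta_x/2+\eta_j\qquad\text{for all }x\in\mathcal X.\tag{10}$$
For $j=1$, the left side is at most $Gr_0\le\eta_1$.

Let $j\ge2$, and suppose that (10) fails at $x$. Write $\hat w=\hat w_{n+j}=w^*+\delta\omega$, with $0<\delta\le r_0$ and $\omega\in\mathbb S$. Put
$$\eta=|f_x(\hat w)-f_x(w^*)|>\Delta_x/2+\eta_j.$$
Consider a round $s=n+i$ with $j/2\le i<j$. There are at least $j/3$ such rounds, and each has $\eta_i\le2\eta_j$. The induction hypothesis gives
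$$\max_{x'}f_{x'}(\hat w_s)-f_x(\hat w_s)\le\tfrac32\Delta_x+2\eta_i\le4\eta.$$
By the mean value theorem and Assumption 2, every $x'$ satisfies
$$\big|f_{x'}(\hat w)-f_{x'}(w^*)-\delta\langle\nabla f_{x'}(\hat w_s),\omega\rangle\big|\le2Cr_0^2\le\eta/16.\tag{11}$$
In particular, $|\langle\nabla f_x(\hat w_s),\omega\rangle|\ge h:=\eta/(2\delta)$, and $h\ge\eta/(2r_0)\ge1/T$.

Apply Lemma 12(b) with $D=4\eta$. Given the past, that lemma is a property of the distribution $\mathcal D_s$ which holds for every $(x,\omega,h,D)$. So it does not matter that our choices depend on later rounds. It provides a set of $\mathcal D_s$-probability
$$\gtrsim\Big(\frac\eta{r_0}\Big)^\theta\frac{\nu}{\eta\log T}$$
on which $|\langle\nabla f_{x'}(\hat w_s),\omega\rangle|\ge h/4$. On this set, (11) gives $|f_{x'}(\hat w)-f_{x'}(w^*)|\ge\eta/16$. Summing over the rounds $s$ and using Lemma 15,
$$\log T\gtrsim\frac{j\,\nu\,\eta^{1+\theta}}{r_0^\theta\log T}.$$
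The hidden constant does not depend on $A$. For $A$ large enough, this contradicts $\eta>\eta_j$. Hence (10) holds.

Now let $t=n+j$. Lemma 12(a) bounds the predicted gap of $x_t$ by $\min\{2F,G\rho_t\}$, whose expectation is $\lesssim\nu\log T$. Applying (10) to $x_t$ and to a true maximizer gives
$$\Delta_{x_t}\le2\min\{2F,G\rho_t\}+4\eta_j.$$
Sum over $t$, using $\nu=n/T$ and $\sum_{j\le T}j^{-1/(1+\theta)}\lesssim T^{\theta/(1+\theta)}\log T$:
$$R_T\lesssim\Big(n+\frac Tn+T\,n^{-(2+\theta)/(2+2\theta)}\Big)\log^3T.$$
For $n=\lceil T^{(2+2\theta)/(4+3\theta)}\rceil$, each term in the bracket is at most $n$. ∎
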